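# Critical Damping of Parallel Algorithms for Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel covariance learning algorithms CL-SCA and CL-FP for sparse Bayesian learning use a damping factor that is tuned by hand or found by backtracking. We determine how much damping they need. For a random $M\times N$ dictionary with $N$ proportional to $M$, and at least order $M$ snapshots, the scaled Hessian at the maximum likelihood estimate is asymptotically the identity with one outlying eigenvalue $1+\rho$. We compute $\rho$ from two scalar equations. CL-FP loses stability at damping $2/(1+\rho)$ and CL-SCA at $4/(1+\rho)$, and no choice of coordinate multipliers gives a local contraction factor below $\rho/(2+\rho)$. We also find the exact local factors of coordinate-wise optimization: of order $1-2\pi^2/\rho^2$ for a fixed order and large $\rho$, but always below $0.3$ for random orders. Finally, we add one scalar water level to CL-FP. The resulting parallel algorithm has the same per-iteration complexity, needs no damping, and converges from zero to the global minimizer, gaining a factor $M^{-1/2+o(1)}$ per iteration.

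**Index Terms.** Activity detection, coordinate descent, covariance learning, damping, random matrices, sparse Bayesian learning.

## I. Introduction

In sparse Bayesian learning (SBL) with multiple measurement vectors [2], the snapshots $Y=(y_1\cdots y_Q)$ are independent $\mathcal{CN}_M(0,\Sigma)$ vectors with
$$\Sigma=\Sigma(\gamma)=A\,\mathrm{diag}(\gamma)A^{\mathsf H}+\sigma^2I .$$
The dictionary $A=(a_1\cdots a_N)$ and the noise variance $\sigma^2>0$ are known. Covariance learning (CL) estimates the signal powers by minimizing
$$\ell(\gamma)=\mathrm{tr}(\Sigma^{-1}S)+\log|\Sigma|,\qquad S=YY^{\mathsf H}/Q,$$
over $\gamma\ge0$. Put
$$b_n=\Sigma^{-1}a_n,\qquad d_n=a_n^{\mathsf H}b_n,\qquad e_n=b_n^{\mathsf H}Sb_n,\qquad r_n=e_n/d_n,$$
so that $\nabla_n\ell=d_n-e_n$.

Ollila, Esfandiari, Palomar and Wang [1] observed that several solvers differ only in a multiplier. Each updates all coordinates at once by
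$$\gamma_n\mapsto(1-\eta)\gamma_n+\eta\,[\gamma_n+m_n(\gamma)(r_n-1)]_+,\qquad \eta\in(0,1]. \tag{1}$$
CL-FP has $m_n=1/d_n$ and CL-SCA has $m_n=1/(d_n(1+\sqrt{r_n}))$. The majorization-minimization method CLMM [4] is also of this form.

The fixed damping factor that can be certified in [1] is too conservative for practical use. The fixed-step experiments there take the largest values found by hand: $\eta=0.35$ for CL-FP and $\eta=0.6$ for CL-SCA. We ask what determines these numbers, whether other multipliers would do better, and whether damping is an unavoidable cost of updating in parallel.

### A. Relevant Prior Work

CL-FP first appeared in [3]. The analysis in [1] gives sublinear stationarity rates. It also expresses the local Jacobians of CL-FP and CL-SCA through a scaled Hessian, whose spectrum is left undetermined. The standard sequential solver is coordinate-wise optimization (CWO) [5], which is usually run in random order because this is observed to be faster. Iteration bounds for variants of CWO are given in [7]. For multiplicative SBL updates, descent is proved in [8], and rates in the denoising case are derived in [9].

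On the statistical side, [6] describes the estimation error by a quadratic program when $Q\to\infty$ with $M$ and $N$ fixed. Xiao and Slock [10] study single-snapshot SBL in the large-system limit, assuming a nondegenerate Hessian. Fengler and Jung [11] show that the centered matrices $a_na_n^{\mathsf H}$ are nearly orthogonal, which corresponds to the case $\gamma=0$ of our Lemma 1. To our knowledge, no exact damping threshold or exact local rate was known for these solvers with random overcomplete dictionaries.

Several ideas below come from other settings. Sun and Ye [12] and Lee and Wright [13] analyzed coordinate descent on quadratics with Hessian $\delta I+(1-\delta)\mathbf 1\mathbf 1^{\mathsf T}$, a worst case for the cyclic order. The constant $2\pi^2$ already occurs in [12]. We show that a weighted form of their worst case is the typical case in CL. Our algorithm approximates Fisher scoring [15] in a diagonal plus rank-one metric, for which proximal steps are known to reduce to a scalar equation [16]. Its purpose resembles that of mean removal in message passing [17].

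### B. Contributions

1) We determine the asymptotic Hessian and support size of the maximum likelihood (ML) estimate (Theorem 1).

2) We obtain the critical damping of CL-FP and CL-SCA, and the best local rate in the whole family (1) (Theorem 2).

3) We obtain the exact local rates of CWO in fixed and random order (Theorem 3).

4) We propose an undamped parallel algorithm, CL-WF, and prove that it converges to the ML estimate with a contraction factor tending to zero (Theorem 4).

### C. Organization and Notation

Section II studies the Hessian. Section III treats the existing solvers, and Section IV develops CL-WF. Section V evaluates the formulas for random access, and Section VI concludes. Longer proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the Hadamard product, $^*$ for complex conjugation, and $\delta_n$ for the $n$th basis vector. Throughout, $G\sim\mathcal N(0,1)$ and $\varepsilon=M^{-1/2}$. Constants $c,C>0$ do not depend on $M$.

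An event holds with high probability (w.h.p.) if its complement has probability $O(M^{-p})$ for every $p$. We write $X\prec X'$, or $X=O_\prec(X')$, if $|X|\le M^\alpha X'$ w.h.p. for every $\alpha>0$, uniformly in any indices. The symbol $o_P(1)$ denotes convergence to zero in probability as $M\to\infty$.

## II. Second Order Characterization of the Problem

Let $\Psi=A^{\mathsf H}\Sigma^{-1}A$ and $\Phi=A^{\mathsf H}\Sigma^{-1}S\Sigma^{-1}A$. The Fisher information and the Hessian are
$$F=\Psi\odot\Psi^*,\qquad \nabla^2\ell=2\,\mathrm{Re}(\Psi\odot\Phi^*)-F .$$
Define $w_n=\gamma_nd_n\in[0,1)$, $v_n=1-w_n$, $D=\mathrm{diag}(d_n)$, and
$$\Delta=M-\sum_nw_n^2,\qquad P=D\Big(I+\frac{vv^{\mathsf T}}{\Delta}\Big)D. \tag{2}$$
Since $\sum_nw_n=M-\sigma^2\,\mathrm{tr}\,\Sigma^{-1}$, we have $\Delta\ge\sigma^2\,\mathrm{tr}\,\Sigma^{-1}>0$.

All probabilistic statements refer to the following model, which includes Gaussian dictionaries and, after rescaling, the Bernoulli pilots of [1].

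**Assumption 1.** The constants $\sigma^2>0$ and $C_0\ge1$ are fixed, $M\le N\le C_0M$, and $Q\ge M/C_0$. The real and imaginary parts of the entries of $\sqrt{2M}\,A$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. Given $A$, the snapshots have covariance $\Sigma^\circ=\Sigma(\gamma^\circ)$, where $\gamma^\circ\in[0,C_0]^N$ is deterministic.

For a deterministic $\gamma\in[0,C_0]^N$, let $\tau>0$ be the unique solution of the Marchenko–Pastur equation [14]
$$\sigma^2\tau+\frac1M\sum_n\frac{\gamma_n\tau}{1+\gamma_n\tau}=1. \tag{3}$$
Put $\bar v_n=1/(1+\gamma_n\tau)$, $\bar w_n=1-\bar v_n$ and $\bar d_n=\tau\bar v_n$, and form $\bar D,\bar\Delta,\bar P$ as in (2). The numbers $\tau$, $\bar v_n$ and $\bar\Delta/M$ lie in $[c,C]$, so $cI\preceq\bar P\preceq CI$.

**Lemma 1.** *For every deterministic $\gamma\in[0,C_0]^N$:*

*(i) $d_n-\bar d_n\prec\varepsilon$, and $\Psi_{nm}\prec\varepsilon$ for $n\ne m$.*

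*(ii) $\|F-P\|+\|P-\bar P\|\prec\varepsilon$, and $\|(F-P)y\|_\infty\prec\varepsilon\|y\|_\infty$ for deterministic $y\in\mathbb R^N$.*

*Proof:* See Appendix A.

From now on, bars and the superscript $\circ$ refer to $\gamma^\circ$. The next lemma lets us use this approximation at the ML estimate, which depends on $A$ and $Y$.

**Lemma 2.** *(i) W.h.p., simultaneously for all $\gamma\ge0$ with $\|\gamma-\gamma^\circ\|_\infty\le1$,*
$$\|\nabla^2\ell(\gamma)-\bar P\|+\|P(\gamma)-\bar P\|\le C\|\gamma-\gamma^\circ\|_\infty+O_\prec(\varepsilon).$$
*(ii) W.h.p., $\ell$ has a unique global minimizer $\hat\gamma$, and $\nabla_n\ell(\hat\gamma)>0$ whenever $\hat\gamma_n=0$. Moreover, $\|\hat\gamma-\gamma^\circ\|_\infty\prec\varepsilon$.*

*Proof:* See Appendix B.

Let $\mathcal S$ be the support of $\hat\gamma$. Local convergence is governed by the scaled Hessian
$$R=[D^{-1}\,\nabla^2\ell\,D^{-1}]_{\mathcal S\mathcal S}\quad\text{at }\hat\gamma .$$
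It has unit diagonal, because $e_n=d_n$ on $\mathcal S$. The set $\mathcal S$ includes inactive atoms that receive small positive powers, and each of them contributes fully to $R$. To count them, let $\mu$ solve
$$\mu\bar\Delta=\sum_n\bar v_n\,\mathbb E\max\{G-\mu\bar v_n,\,-\sqrt Q\,\bar w_n\}. \tag{4}$$
The right side is nonincreasing in $\mu$ and lies in $[0,N]$ at $\mu=0$. Hence the root is unique and lies in $[0,C]$. Define
$$\pi_n=\mathbb P(G>\mu\bar v_n-\sqrt Q\,\bar w_n),\qquad \rho=\frac1{\bar\Delta}\sum_n\pi_n\bar v_n^2 . \tag{5}$$
Then $c\le\rho\le C$.

**Theorem 1.** *The support size is $|\mathcal S|=\sum_n\pi_n+M\,o_P(1)$. With $u=\bar v_{\mathcal S}/\|\bar v_{\mathcal S}\|$ and $\hat\rho=\|\bar v_{\mathcal S}\|^2/\bar\Delta$,*
$$\|R-I-\hat\rho\,uu^{\mathsf T}\|\prec\varepsilon,\qquad \hat\rho=\rho+o_P(1),\qquad \|u\|_\infty=o_P(1).$$

*Proof:* See Appendix C.

## III. Local Convergence Rates

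The *local factor* $q$ of an iteration is the spectral radius of its Jacobian at $\hat\gamma$. For a smooth map, $q<1$ gives local linear convergence and $q>1$ makes $\hat\gamma$ unstable.

### A. Critical damping of CL-FP and CL-SCA

**Theorem 2.** *Let $q_\rho(\eta)=\max\{1-\eta,\ \eta(1+\rho)-1\}$.*

*(i) The local factor is $q_\rho(\eta)+o_P(1)$ for CL-FP and $q_\rho(\eta/2)+o_P(1)$ for CL-SCA. Thus the critical damping factors are*
$$\eta_{\rm FP}=\frac2{1+\rho},\qquad \eta_{\rm SCA}=\frac4{1+\rho}.$$

*(ii) Consider all maps (1) whose multipliers are continuous and positive at $\hat\gamma$, allowing $\eta$ and the multipliers to depend arbitrarily on $A$ and $Y$. The infimum of their local factors is*
$$\frac{\rho}{2+\rho}+o_P(1).$$
*CL-FP with $\eta=2/(2+\rho)$ attains it asymptotically.*

*Proof:* For $n\notin\mathcal S$, Lemma 2 gives $r_n(\hat\gamma)<1$. Near $\hat\gamma$ the update of such a coordinate is therefore $\gamma_n\mapsto(1-\eta)\gamma_n$. For $n\in\mathcal S$ the projection is inactive and $r_n(\hat\gamma)=1$.

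The Jacobian is thus block triangular. Its block on $\mathcal S$ is similar to $I-\Lambda R$, where $\Lambda=\eta\,\mathrm{diag}(m_nd_n)$. We have $\Lambda=\eta I$ for CL-FP and $\Lambda=\eta I/2$ for CL-SCA, so Theorem 1 gives (i).

For (ii) we use a comparison familiar from optimal diagonal scaling [18]. If the local factor is $q<1$, then
$$(1-q)\Lambda^{-1}\preceq R\preceq(1+q)\Lambda^{-1}.$$
The diagonal of the first inequality gives $(1-q)\Lambda^{-1}\preceq I$. The second then gives $\lambda_{\max}(R)\le(1+q)/(1-q)$. Since $\lambda_{\max}(R)=1+\rho+o_P(1)$, the lower bound follows. Attainment follows from (i). ∎

Thus no redesign of the multipliers improves asymptotically on a well-damped CL-FP. Part (ii) concerns a fixed update map. It does not cover momentum or step sizes that keep changing, as in backtracking.

### B. Comparison to CWO

A CWO cycle applies $\gamma_n\leftarrow[\gamma_n+(r_n-1)/d_n]_+$ to one coordinate after another. If each cycle uses a fresh uniformly random order, the cycle Jacobians $J_k$ are random. The local factor is then defined as $\lim_k(\mathbb E\|J_k\cdots J_1\|_F^2)^{1/(2k)}$, with the expectation taken over the orders.

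**Theorem 3.** *(i) For any fixed order, the local factor of CWO is $\rho/|\omega|+o_P(1)$, where $\omega$ is a complex root of smallest modulus of*
$$\omega e^{\omega}=\rho e^{\rho},\qquad \omega\ne\rho .$$
*As $\rho\to\infty$, $\rho/|\omega|=1-(2\pi^2+o(1))/\rho^2$.*

*(ii) For random orders, the local factor is*
$$\frac{1-(1+\rho)e^{-\rho}}{\rho}+o_P(1).$$

*Proof:* See Appendix D.

The function in (ii) has maximum $0.298\ldots$, attained near $\rho=1.79$. For large $\rho$, one digit of accuracy therefore costs order $\rho^2$ fixed-order cycles, order $\rho$ iterations of the best map (1), and a bounded number of random-order cycles. The next section removes this disadvantage of parallel updates.

## IV. CL-WF Algorithm

CL-FP minimizes a quadratic surrogate with curvature $D^2$. By Lemma 1, this misses essentially only the rank-one term in (2). We therefore define
$$T(\gamma)=\arg\min_{z\ge0}\ \nabla\ell(\gamma)^{\mathsf T}(z-\gamma)+\tfrac12(z-\gamma)^{\mathsf T}P(\gamma)(z-\gamma). \tag{6}$$

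**Lemma 3.** *For any data and any dictionary with nonzero atoms,*
$$T_n(\gamma)=[r_n-\theta v_n]_+/d_n, \tag{7}$$
*where $\theta$ is the unique root of*
$$\theta\Delta=M-\sum_nw_n+\sum_nv_n[r_n-\theta v_n]_+ . \tag{8}$$
*The fixed points of $T$ are the KKT points of $\ell$, and $p=T(\gamma)-\gamma$ satisfies $\nabla\ell(\gamma)^{\mathsf T}p\le-\sum_nd_n^2p_n^2$.*

*Proof:* Set $\theta=1+v^{\mathsf T}Dp/\Delta$. The optimality conditions of (6) read $d_nT_n=[w_n+r_n-1-(\theta-1)v_n]_+$, which is (7). Substituting into the definition of $\theta$ gives (8). Its left side is increasing and its right side is nonincreasing, so the root is unique.

At $p=0$ the optimality conditions are the KKT conditions of $\ell$. Finally, optimality gives $(\nabla\ell+Pp)^{\mathsf T}p\le0$, and $P\succeq D^2$. ∎

Undamped CL-FP is (7) with the water level frozen at $\theta=1$. We call the iteration of $T$ *covariance learning by water-filling* (CL-WF).

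> **Algorithm 1: CL-WF**
>
> Initialize $\gamma=0$. Repeat until convergence:
> 1. Compute $d_n,r_n,w_n,v_n$ for all $n$, and $\Delta$.
> 2. Solve (8) by sorting the breakpoints $r_n/v_n$.
> 3. Set $\gamma_n\leftarrow[r_n-\theta v_n]_+/d_n$ for all $n$ in parallel.

Step 2 adds $O(N\log N)$ operations to the $O(NM^2)$ of CL-FP. The descent inequality in Lemma 3 is the one used to prove [1, Th. 3]. On arbitrary problems, CL-WF may therefore be safeguarded by the backtracking rule of [1], with the same guarantee. In the random model no safeguard is needed.

**Theorem 4.** *Let $\gamma^0\in[0,C_0]^N$ be deterministic, for example $\gamma^0=0$, and let $\gamma^{k+1}=T(\gamma^k)$. For every $\alpha\in(0,1/2)$, w.h.p.,*
$$\frac{\|\gamma^k-\hat\gamma\|}{\sqrt N}\le M^{-k(1/2-\alpha)}\qquad\text{for all }k\ge1 .$$

*Proof:* See Appendix E.

Any inverse polynomial accuracy is thus reached in a bounded number of iterations.

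## V. Application to Grant-Free Random Access

Here $M$ is the pilot length, $N$ the number of devices, $Q$ the number of antennas, and $K$ the number of active devices.

**Corollary 1.** *Suppose the $K$ nonzero powers are at least $1/C_0$. Put $M_0=M+K-2\sum_n\bar w_n$, and define $\mu_0$ and $K_0$ by*
$$M_0\mu_0=(N-K)\,\mathbb E[G-\mu_0]_+,\qquad K_0=(N-K)\,\mathbb P(G>\mu_0).$$
*Then $|\mathcal S|=K+K_0+M\,o_P(1)$, and*
$$\eta_{\rm FP}=\frac{2\bar\Delta}{M_0+K_0}+o(1)\le\frac{2M}{K+K_0}+o(1).$$

*Proof:* For active $n$, $\sqrt Q\,\bar w_n\to\infty$ uniformly. Hence $\pi_n\to1$, and the expectation in (4) is $-\mu\bar v_n+o(1)$. Since $\bar\Delta+\sum_{\rm active}\bar v_n^2=M_0$, we get $\mu=\mu_0+o(1)$ and both equalities.

For the inequality, Cauchy–Schwarz gives $K\sum\bar w_n^2\ge(\sum\bar w_n)^2$, so
$$M(M_0+K_0)-(K+K_0)\bar\Delta\ge\Big(M-\sum_n\bar w_n\Big)^2\ge0 .\qquad∎$$

The limiting threshold does not depend on $Q$, so more antennas do not reduce the damping. Inactive devices do matter. If $K/M$ and the power profile are fixed and $N/M$ is taken large after $M\to\infty$, Gaussian tail asymptotics give $K_0\sim2M_0\log(N/M)$. Hence no fixed damping factor works for all loads, even when almost every device is silent. For $K=o(M)$, undamped CL-FP loses stability at $N/M\approx3.7$, and undamped CL-SCA at $N/M\approx35$.

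The experiment in [1, Sec. V-C] has $M=20$, $N=300$, $K=30$, $\sigma^2=1$, and powers uniform on $[-15,0]$ dB. In our normalization these powers are multiplied by $M$. Averaging over their law gives
$$\sum_n\bar w_n\approx14.7,\qquad\bar\Delta\approx11.4,\qquad\mu_0\approx1.03,\qquad K_0\approx41,\qquad\rho\approx4.4 .$$

| Method | Predicted critical damping | Hand-tuned value in [1] |
|---|---|---|
| CL-FP | 0.37 | 0.35 |
| CL-SCA | 0.74 | 0.60 |

This comparison evaluates an asymptotic formula at a small dimension and is not a finite-size guarantee. We report no new simulations.

## VI. Conclusions

With a random dictionary, the need for damping in parallel covariance learning comes from one eigenvalue. Equations (3)–(5) give its size. It determines the stability limits of CL-FP and CL-SCA, the best rate available from coordinate multipliers, and the gain from randomizing CWO. A single water level cancels it.

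Our results for the existing solvers are local, whereas Theorem 4 covers the whole CL-WF trajectory. The regime $N\asymp M^2$ and the case of few snapshots remain open.

## Appendix

We use the following standard facts [19]. W.h.p., $\|A\|\le C$ and $\|S\|\le C$. If a vector $y$ and a matrix $B$ are independent of $a_n$, the Hoeffding and Hanson–Wright inequalities give
$$a_n^{\mathsf H}y\prec\varepsilon\|y\|,\qquad a_n^{\mathsf H}Ba_n-\mathrm{tr}(B)/M\prec\varepsilon^2\|B\|_F. \tag{9}$$
Let $\Sigma_{\setminus n}=\Sigma-\gamma_na_na_n^{\mathsf H}$ and $c_n=\Sigma_{\setminus n}^{-1}a_n$. By the Sherman–Morrison formula,
$$v_n=\frac1{1+\gamma_na_n^{\mathsf H}c_n},\qquad b_n=v_nc_n,\qquad \Sigma_{\setminus n}^{-1}=\Sigma^{-1}+\frac{\gamma_n}{v_n}b_nb_n^{\mathsf H}. \tag{10}$$

### A. Proof of Lemma 1

*Step 1: entries.* Let $\tau_p=\mathrm{tr}(\Sigma^{-p})/M$ for $p=1,2$. By interlacing, deleting one atom changes $\tau_p$ by $O(1/M)$. Thus (9) gives
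$$a_n^{\mathsf H}c_n=\tau_1+O_\prec(\varepsilon),\qquad \|c_n\|^2=\tau_2+O_\prec(\varepsilon).$$
The identity $\sigma^2\tau_1+M^{-1}\sum w_n=1$ and (10) show that $\tau_1$ solves (3) up to $O_\prec(\varepsilon)$. The left side of (3) has slope at least $\sigma^2$, so $\tau_1-\tau\prec\varepsilon$. Hence $v_n-\bar v_n\prec\varepsilon$ and $d_n-\bar d_n\prec\varepsilon$.

For $j\ne n$, the vector $\tilde b_j=\Sigma_{\setminus n}^{-1}a_j$ is independent of $a_n$, so $\Psi_{nj}=v_na_n^{\mathsf H}\tilde b_j\prec\varepsilon$. This proves (i) and $\|P-\bar P\|\prec\varepsilon$.

Expanding $\mathrm{tr}(\Sigma^{-2}\Sigma)$ gives $\tau_1=\sigma^2\tau_2+M^{-1}\sum\gamma_n\|b_n\|^2$. By (3), $\sigma^2+M^{-1}\sum\gamma_n\bar v_n^2=\bar\Delta/(M\tau)$. Therefore $\tau_2=M\tau^2/\bar\Delta+O_\prec(\varepsilon)$. Also, (10) gives $\|\tilde b_j-b_j\|\prec\varepsilon$. It follows that
$$\frac{v_n^2\|\tilde b_j\|^2}{M}=\frac{\tau^2\bar v_n^2\bar v_j^2}{\bar\Delta}+O_\prec(\varepsilon^3)=\bar P_{nj}+O_\prec(\varepsilon^3). \tag{11}$$

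*Step 2: one row.* Let $Z$ be the off-diagonal part of $F-\bar P$. Its entries are $O_\prec(\varepsilon^2)$. For $y\in\mathbb R^N$ independent of $a_n$,
$$\sum_{j\ne n}|\Psi_{nj}|^2y_j=v_n^2\,a_n^{\mathsf H}Ba_n,\qquad B=\sum_{j\ne n}y_j\tilde b_j\tilde b_j^{\mathsf H},$$
and $\|B\|_F\le\sigma^{-4}\|A\|^2\|y\|$. Using (9), (11) and $\|y\|_1\le\sqrt N\|y\|$, we get
$$(Zy)_n\prec\varepsilon^2\|y\|. \tag{12}$$

Define $\tilde Z_{ij}=|a_i^{\mathsf H}\tilde b_j|^2-\bar P_{ij}$ for distinct $i,j\ne n$, and set all other entries of $\tilde Z$ to zero. This matrix is independent of $a_n$. With $\psi_i=\Psi_{in}\prec\varepsilon$ and $\kappa=\gamma_n/v_n$, (10) gives, for distinct $i,j\neq n$,
$$\tilde Z_{ij}-Z_{ij}=2\kappa\,\mathrm{Re}(\psi_i^*\Psi_{ij}\psi_j)+\kappa^2|\psi_i|^2|\psi_j|^2 .$$
The two matrices on the right have norms at most $2\kappa\|\Psi\|\max_{i\ne n}|\psi_i|^2$ and $\kappa^2\sum_{i\ne n}|\psi_i|^4$. Both are $O_\prec(\varepsilon^2)$, and deleting a diagonal at most doubles a norm. Together with (12), this gives
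$$\|(Z-\tilde Z)y\|\prec\varepsilon^2\|y\|\quad\text{if }y\text{ is independent of }a_n\text{ and }y_n=0. \tag{13}$$

*Step 3: powers.* We prove by induction that $\|Z^k\delta_m\|\prec\varepsilon^k$ for each fixed $k$, uniformly in $m$. This is clear for $k=0,1$. Let $k\ge2$ and assume it for smaller exponents. In particular, $\|Z^i\|\le\|Z^i\|_F\prec\varepsilon^{i-1}$ for $i<k$.

Fix $n\ne m$. We have
$$(Z^p-\tilde Z^p)\delta_m=\sum_{i+j=p-1}Z^i(Z-\tilde Z)\tilde Z^j\delta_m, \tag{14}$$
and (13) applies to each $y=\tilde Z^j\delta_m$. Induction on $p<k$ in (14) gives $\|\tilde Z^p\delta_m\|\prec\varepsilon^p$, since each summand has norm $O_\prec(\varepsilon^{i-1}\varepsilon^2\varepsilon^j)$.

Now take $p=k$ and the $n$th coordinate. Row $n$ of $\tilde Z$ is zero, so
$$|(Z^k)_{nm}|\le\sum_{i+j=k-1}\|Z^i\delta_n\|\,\|(Z-\tilde Z)\tilde Z^j\delta_m\|\prec\varepsilon^{k+1}.$$
Also $|(Z^k)_{mm}|\le\|Z\delta_m\|\,\|Z^{k-1}\delta_m\|\prec\varepsilon^k$. Summing squares closes the induction.

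Thus $\|Z\|^k\le\|Z^k\|_F\prec\varepsilon^{k-1}$ for every $k$, which gives $\|Z\|\prec\varepsilon$. Finally, $F-P-Z$ has diagonal entries $O_\prec(\varepsilon^2)$ and other entries $O_\prec(\varepsilon^3)$. Its absolute row sums are therefore $O_\prec(\varepsilon)$. With (12), this proves (ii). ∎

### B. Proof of Lemma 2

(i) Condition on $A$ with $\|A\|\le C$, and take $\gamma=\gamma^\circ$. The vectors $z_t=A^{\mathsf H}\Sigma^{-1}y_t$ are i.i.d. $\mathcal{CN}(0,\Psi)$. The matrix $\Psi\odot\Phi^*$ is the average of the i.i.d. Hermitian matrices
$$X_t=\mathrm{diag}(z_t)^{\mathsf H}\,\Psi\,\mathrm{diag}(z_t),$$
which satisfy $\mathbb EX_t=F$ and $\|X_t\|\le C\|z_t\|_\infty^2$. For fixed $p\ge2$, symmetrization and the matrix Khintchine inequality [20] give
$$\big(\mathbb E\|\Psi\odot\Phi^*-F\|^p\big)^{1/p}\le C_p\sqrt{\frac{\log N}{Q}}\,\big(\mathbb E\|X_1\|^p\big)^{1/p}\le C_p'\,\frac{\log^{3/2}N}{\sqrt Q}.$$
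With Markov's inequality and Lemma 1, this proves (i) at $\gamma^\circ$.

On the stated set, $\|\Sigma-\Sigma^\circ\|\le C\|\gamma-\gamma^\circ\|_\infty$ and $\Delta\ge cM$. Hence $\Psi$, $\Phi$ and $P$ change by at most $C\|\gamma-\gamma^\circ\|_\infty$ in norm. So does $\nabla^2\ell$, because $\|B\odot B'\|\le\|B\|\|B'\|$.

(ii) Let $\hat\gamma$ be any global minimizer, and put $x=\hat\gamma-\gamma^\circ$. Hats denote values at $\hat\gamma$.

*Step 1: covariance error.* We have
$$\ell(\gamma)-M\log\sigma^2\ge\log(1+\gamma_n\|a_n\|^2/\sigma^2),\qquad \ell(0)-M\log\sigma^2\le CM .$$
So minimizers exist and lie in the box $0\le\log(1+\gamma_n)\le CM$. Put
$$X(\gamma)=(\Sigma^\circ)^{1/2}\Sigma^{-1}(\Sigma^\circ)^{1/2}-I,\qquad W=(\Sigma^\circ)^{-1/2}S(\Sigma^\circ)^{-1/2}-I .$$
The eigenvalues of $X$ lie in $(-1,C]$. Therefore
$$\ell(\gamma)-\ell(\gamma^\circ)=\mathrm{tr}X-\log|I+X|+\mathrm{tr}(XW)\ge c\|X\|_F^2+\mathrm{tr}(XW). \tag{15}$$
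Given $A$, Bernstein's inequality shows that for fixed $\gamma$ and $s\ge1$,
$$\mathbb P\big(|\mathrm{tr}(XW)|>s\|X\|_F\big)\le2e^{-cQs}.$$

The derivative of $\Sigma^{-1}$ with respect to $\log(1+\gamma_n)$ has Frobenius norm $(1+\gamma_n)\|b_n\|^2\le(1+\gamma_n)d_n/\sigma^2\le C$. A grid of spacing $M^{-3}$ in these coordinates covers the box with $e^{CM\log M}$ points and approximates $X$ within $CM^{-2}$ in Frobenius norm.

Take $s=C'\log M$ with $C'$ large, apply a union bound, and use $\|W\|_F\le C\sqrt M$. W.h.p., throughout the box,
$$|\mathrm{tr}(XW)|\le C(\|X\|_F+1)\log M .$$
By (15), $\|\hat X\|_F\le C\log M$.

*Step 2: boundedness.* At most $k_0=\lceil C\log^2M\rceil$ eigenvalues of $\hat X$ are below $-1/2$. Hence at most $k_0$ eigenvalues of $\hat\Sigma$ exceed $2\|\Sigma^\circ\|$. By Lemma 1(i) at $\gamma=0$, any $k_0+1$ atoms have Gram matrix at least $I/2$. It follows that $\mathcal I=\{n:\hat\gamma_n>4\|\Sigma^\circ\|\}$ has at most $k_0$ elements.

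For $n\in\mathcal I$, choose $z$ orthogonal to the other atoms in $\mathcal I$, with $z^{\mathsf H}a_n=1$ and $\|z\|^2\le2$. Then $z^{\mathsf H}\hat\Sigma_{\setminus n}z\le C$, so Cauchy–Schwarz gives $a_n^{\mathsf H}\hat c_n\ge1/C$. Since $\hat e_n=\hat d_n$,
$$\hat\gamma_n<\frac1{\hat d_n}=\frac{\hat e_n}{\hat d_n^2}=\frac{\hat c_n^{\mathsf H}S\hat c_n}{(a_n^{\mathsf H}\hat c_n)^2}\le\frac{\|S\|}{\sigma^2\,a_n^{\mathsf H}\hat c_n}\le C .$$
Thus $\|\hat\gamma\|_\infty\le C$ and $\|\hat\Sigma\|\le C$. By Lemma 1,
$$c\|x\|^2\le x^{\mathsf T}F^\circ x=\|(I+\hat X)^{-1}-I\|_F^2\le C\log^2M .$$

*Step 3: coordinate errors.* The resolvent identity gives $b_n^\circ=\hat b_n+\sum_j\hat b_jx_j\Psi^\circ_{jn}$. The sum over $j\ne n$ has norm at most $C\|x\|\max_{j\ne n}|\Psi^\circ_{jn}|\prec\varepsilon$. With the bounded scalar $\beta_n=1+x_nd_n^\circ$, we get $\|\beta_n\hat b_n-b_n^\circ\|\prec\varepsilon$.

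Given $A$, $r_n^\circ$ is an average of $Q$ independent unit exponential variables, so $e_n^\circ-d_n^\circ\prec\varepsilon$. Consequently
$$\beta_n^2\,\nabla_n\ell(\hat\gamma)=\beta_nd_n^\circ-e_n^\circ+O_\prec(\varepsilon)=x_n(d_n^\circ)^2+O_\prec(\varepsilon).$$
The KKT conditions imply $x_n\nabla_n\ell(\hat\gamma)\le0$, so $x_n\prec\varepsilon$. These bounds hold simultaneously for all global minimizers. By (i), the minimizers lie in a convex set on which $\nabla^2\ell\succ0$, so there is only one.

*Step 4: strict complementarity.* Fix $A$, an index set $\mathcal I$, and $n\notin\mathcal I$. Consider the open set of pairs $(\gamma_{\mathcal I},Y)$ with $\gamma_{\mathcal I}>0$ and $\nabla^2\ell\succ0$, the other powers being zero. We claim that $(\nabla_j\ell)_{j\in\mathcal I\cup\{n\}}$ is a submersion there.

Suppose a real combination $\sum_j\xi_j\nabla_j\ell$ has zero derivative in $Y$. Then $E\Sigma^{-1}Y=0$, where $E=A\,\mathrm{diag}(\xi)A^{\mathsf H}$. Hence
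$$\xi^{\mathsf T}\nabla^2\ell\,\xi=2\,\mathrm{tr}(\Sigma^{-1}E\Sigma^{-1}E\Sigma^{-1}S)-\xi^{\mathsf T}F\xi\le0,$$
which forces $\xi=0$ and proves the claim.

The zero set therefore has real dimension $2MQ-1$, and its projection on $Y$ is Lebesgue null. There are finitely many pairs $(\mathcal I,n)$, and $Y$ has a density given $A$. This completes the proof. ∎

### C. Proof of Theorem 1

The norm bound follows from Lemmas 1 and 2, which also give $\hat d_n-\bar d_n\prec\varepsilon$. It remains to identify $\mathcal S$.

*Step 1: a law of large numbers.* Put $g_n=\sqrt Q\,(r_n^\circ-1)$. Given $A$, this is a function of $\zeta_n=Y^{\mathsf H}b_n^\circ/\sqrt{d_n^\circ}\sim\mathcal{CN}(0,I_Q)$. It has a standardized Gamma law with shape $Q$. Hence $g_n\prec1$, and its law tends to that of $G$ in both Kolmogorov and Wasserstein-1 distance.

For $n\neq m$, the canonical correlations of $\zeta_n$ and $\zeta_m$ equal $|\Psi^\circ_{nm}|/\sqrt{d_n^\circ d_m^\circ}\prec\varepsilon$. Gebelein's inequality [21, Ch. 10] states that the correlation between square-integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation. Chebyshev's inequality then gives
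$$\frac1M\sum_n\kappa_n\big(f_n(g_n)-\mathbb Ef_n(G)\big)=o_P(1) \tag{16}$$
for bounded deterministic $\kappa_n$ and deterministic $f_n$ that are 1-Lipschitz or indicators of half-lines.

*Step 2: the KKT system.* Define
$$z=\sqrt Q\,\bar D(\hat\gamma-\gamma^\circ),\qquad p=\sqrt Q\,\bar D^{-1}\nabla\ell(\hat\gamma),\qquad \hat\mu=\bar v^{\mathsf T}z/\bar\Delta .$$
Integrating the Hessian from $\gamma^\circ$ to $\hat\gamma$ and using Lemma 2 gives
$$p=z+\hat\mu\bar v-g-h,\qquad \|h\|\prec\varepsilon(\|g\|+\|z\|).$$
Since $z^{\mathsf T}p\le0$ and $\hat\mu\,\bar v^{\mathsf T}z\ge0$, we have $\|z\|\le\|g\|+\|h\|$. Therefore $\|h\|\prec1$.

The numbers $p_n$ and $z_n+\sqrt Q\,\bar w_n=\sqrt Q\,\bar d_n\hat\gamma_n$ are nonnegative and have product zero. Thus
$$z_n=\max\{g_n+h_n-\hat\mu\bar v_n,\,-\sqrt Q\,\bar w_n\}, \tag{17}$$
and $n\in\mathcal S$ exactly when the first entry is strictly larger.

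*Step 3: the threshold.* The function
$$f(s)=s-\frac1{\bar\Delta}\sum_n\bar v_n\max\{g_n-s\bar v_n,\,-\sqrt Q\,\bar w_n\}$$
has slope at least one. By (17), $|f(\hat\mu)|\le\|h\|_1/\bar\Delta=o_P(1)$. By (4) and (16), $f(\mu)=o_P(1)$. Hence $\hat\mu=\mu+o_P(1)$.

Fix $\alpha>0$. Only $O_\prec(1)$ indices have $|h_n|>\alpha$. With probability tending to one, for all other $n$ the indicator of $n\in\mathcal S$ lies between the indicators of
$$g_n>\mu\bar v_n-\sqrt Q\,\bar w_n\pm2\alpha .$$
Apply (16) with $\kappa_n=1$ and with $\kappa_n=\bar v_n^2$, and let $\alpha\to0$. This gives the claims on $|\mathcal S|$ and $\hat\rho$. Finally, $\|u\|_\infty^2\le1/(\hat\rho\bar\Delta)=o_P(1)$. ∎

### D. Proof of Theorem 3

Passing to subsequences, we may assume that $\rho$ converges, and we use the same letter for its positive limit.

Near $\hat\gamma$, one cycle sets all coordinates outside $\mathcal S$ to zero, and later cycles keep them there. Only the Jacobian on $\mathcal S$ therefore matters. After scaling by $D$, it is the Gauss–Seidel matrix
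$$J=-(I+L)^{-1}L^{\mathsf T},$$
where $L$ is the strictly lower triangular part of $R$ in the visiting order. The symmetric part of $I+L$ is $(I+R)/2$, so $\|(I+L)^{-1}\|\le2$.

Let $L_0$ be the corresponding part of $uu^{\mathsf T}$. Triangular truncation increases a spectral norm by a factor of at most $C\log N$ [22]. Theorem 1 thus gives $\|L-\rho L_0\|=o_P(1)$, uniformly over all orders.

Partition $[0,1]$ into intervals of lengths $u_n^2$, arranged in the visiting order. Let $U:\mathbb C^{\mathcal S}\to L^2[0,1]$ be the isometry sending $\delta_n$ to the indicator of the $n$th interval divided by $u_n$. Then $Uu=1$.

Let $Vf(s)=\int_0^sf$, and let $^\dagger$ denote the adjoint. The kernels of $UL_0U^\dagger$ and $V$ differ only on the diagonal squares, whose total area is $\sum u_n^4\le\|u\|_\infty^2$. Hence, uniformly over all orders,
$$\|UJU^\dagger-\mathcal J\|=o_P(1),\qquad \mathcal J=-\rho(I+\rho V)^{-1}V^\dagger. \tag{18}$$

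(i) The operator $\mathcal J$ is compact, and the spectral radius is norm-continuous at compact operators [23]. It suffices to find the nonzero eigenvalues of $\mathcal J$.

Write such an eigenvalue as $\rho/\omega$. The eigenvalue equation is
$$f+\rho Vf+\omega V^\dagger f=0 .$$
It is equivalent to $f'=(\omega-\rho)f$ together with $f(0)+\omega\int_0^1f=0$. A nonzero solution exists exactly when $\omega\ne\rho$ and $\omega e^{\omega-\rho}=\rho$. This proves the formula.

For the asymptotics put $\zeta=\omega-\rho$ and $y=|\omega|/\rho$. Then $(1+\zeta/\rho)e^\zeta=1$, so $\log y=-\mathrm{Re}\,\zeta$ and
$$y^2-1+\frac2\rho\log y=\frac{|\zeta|^2}{\rho^2}.$$
Thus $y$ increases with $|\zeta|$. By Hurwitz's theorem, the smallest nonzero roots $\zeta$ tend to $\pm2\pi i$ as $\rho\to\infty$. Hence $y=1+(2\pi^2+o(1))/\rho^2$.

(ii) Expectations are now over the order. Let $\mathcal L(X)=\mathbb E[J^{\mathsf T}XJ]$, acting on matrices with the spectral norm. We have $\mathbb E\|J_k\cdots J_1\|_F^2=\mathrm{tr}\,\mathcal L^k(I)$, and Cauchy–Schwarz gives $\|\mathcal L^k\|=\|\mathcal L^k(I)\|$. So the squared local factor is the spectral radius of $\mathcal L$.

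Generate the order from independent uniform times $s_n\in[0,1]$. For a unit vector $x\perp u$,
$$(L_0^{\mathsf T}x)_n=u_n\sum_{j:\,s_j>s_n}u_jx_j .$$
Given $s_n$, the sum has mean $-(1-s_n)u_nx_n$ and variance at most $\sum_{j\ne n}u_j^2|x_j|^2$. Hence $\mathbb E\|L_0^{\mathsf T}x\|^2\le\|u\|_\infty^2$. It follows that $\mathbb E\|Jx\|^2=o_P(1)$, uniformly in such $x$.

Since $\|J\|$ is bounded, Cauchy–Schwarz shows that $\mathcal L$ is within $o_P(1)$ in norm of the rank-one map
$$\mathcal L_0(X)=\big(u^{\mathsf T}\mathcal L(X)u\big)\,uu^{\mathsf T}.$$
Its only possible nonzero eigenvalue is $\lambda=\mathbb E(u^{\mathsf T}Ju)^2$. Its resolvent is $z^{-1}+\mathcal L_0/(z(z-\lambda))$, which is bounded away from $\{0,\lambda\}$ independently of the dimension. A Neumann series and continuity of Riesz projections then show that $\mathcal L$ has spectral radius $\lambda+o_P(1)$.

Finally, $(\mathcal J1)(s)=1-(1+\rho)e^{-\rho s}$. By (18), uniformly over the orders,
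$$u^{\mathsf T}Ju=\int_0^1\mathcal J1+o_P(1)=-\frac{1-(1+\rho)e^{-\rho}}{\rho}+o_P(1).\qquad∎$$

### E. Proof of Theorem 4

W.h.p., all $\gamma\in[0,C_0+1]^N$ satisfy $c\le d_n\le C$ and $\Delta\ge cM$. For such a $\gamma$ and any $z\ge0$, put
$$h=\nabla\ell(\gamma)+P(z-\gamma),\qquad x=T(\gamma)-z .$$
The optimality conditions of (6) give
$$c\|x\|^2\le x^{\mathsf T}Px\le-h^{\mathsf T}x, \tag{19}$$
$$T_n(\gamma)=\Big[z_n-\frac{h_n}{d_n^2}-\frac{v_n}{d_n}\,\frac{v^{\mathsf T}Dx}{\Delta}\Big]_+ .$$
By (19), $|v^{\mathsf T}Dx|/\Delta\le C\varepsilon\|h\|\le C\|h\|_\infty$. Therefore
$$\|T(\gamma)-z\|_\infty\le C\|h\|_\infty. \tag{20}$$

*First iteration.* Take $\gamma=\gamma^0$ and $z=\gamma^\circ$. Since $\nabla_n\ell=b_n^{\mathsf H}(\Sigma-S)b_n$,
$$h_n=[(F-P)(\gamma^0-\gamma^\circ)]_n-b_n^{\mathsf H}(S-\Sigma^\circ)b_n,$$
with $F$, $P$ and $b_n$ evaluated at $\gamma^0$. The first term is $O_\prec(\varepsilon)$ by Lemma 1(ii). Given $A$, the second is a centered average of $Q$ independent exponential variables with bounded mean, so it is also $O_\prec(\varepsilon)$. By (20) and Lemma 2(ii),
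$$\|\gamma^1-\hat\gamma\|_\infty\prec\varepsilon .$$

*Later iterations.* Take $z=\hat\gamma$. The KKT conditions give $\nabla\ell(\hat\gamma)^{\mathsf T}x\ge0$. Thus (19) remains true with $h$ replaced by
$$\nabla\ell(\gamma)-\nabla\ell(\hat\gamma)-P(\gamma)(\gamma-\hat\gamma).$$
Put $\varepsilon_1=M^{-1/2+\alpha/4}$. By Lemma 2, w.h.p., for all $\gamma\ge0$ with $\|\gamma-\hat\gamma\|_\infty\le1/2$,
$$\|T(\gamma)-\hat\gamma\|\le C\big(\varepsilon_1+\|\gamma-\hat\gamma\|_\infty\big)\|\gamma-\hat\gamma\|. \tag{21}$$

W.h.p., $\|\gamma^1-\hat\gamma\|_\infty\le\varepsilon_1$, which proves the claim for $k=1$. Then (21) gives
$$\|\gamma^2-\hat\gamma\|\le C\varepsilon_1^2\sqrt N\le C'M^{-1/2+\alpha/2},$$
which proves it for $k=2$. By induction, the Euclidean errors decrease from then on. Each further application of (21) therefore contracts by a factor of at most $C''M^{-1/2+\alpha/2}\le M^{-1/2+\alpha}$. ∎
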